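# MAP Support Detection for Arbitrary IID Sensing Matrices: Gaussian Entries Are the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian sensing matrix, basis pursuit needs about $2K\ln(N/K)$ measurements to recover a $K$-sparse vector in $\mathbb R^N$. We prove that no matrix with independent and identically distributed (IID) entries needs more, provided that the decoder uses the entry distribution. For every non-degenerate distribution and every fixed $K$-sparse signal, a polynomial-time greedy algorithm with maximum a posteriori (MAP) support detection succeeds from $(2+\epsilon)K\ln(N/K)$ measurements when $K$ and $N/K$ are large. No moments, symmetry or density are assumed, and recovery is stable under noise. The constant 2 turns out to be the stability index of the Gaussian law: for symmetric entries with tail index $\alpha<2$, it drops to $\alpha$. For stable entries, this constant is optimal among detectors that examine one column at a time. The main tool is a robust form of the monotonicity of entropy in the central limit theorem.

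## I. Introduction

Compressive sensing asks for a $K$-sparse vector $\mathbf x\in\mathbb R^N$ given $M\ll N$ measurements $\mathbf y=\mathbf\Phi\mathbf x$. When $K\ll N$, the benchmark for efficient decoders is
$$M\approx 2K\ln(N/K).\tag{1}$$
This is the threshold of basis pursuit (BP) for Gaussian matrices [2]. It is also the conjectured algorithmic limit for stable recovery of binary signals from such matrices; see [3], [4], and [5] for message passing.

For other entry distributions, the known guarantees depend on the tails. The BP threshold is universal at linear sparsity under moment assumptions [6], [7], and about $2K\ln N$ measurements suffice for random signs [8]. Uniform recovery by BP at the optimal order needs, in general, almost $\ln N$ well-behaved moments [9]. Arbitrary matrices are treated in [10], for prediction on random supports and with polynomially more measurements. Li, Zhang and Zhang [11], [12] used stable matrices of small index and obtained bounds of order $K\ln N$, with leading constant 1 as the index tends to zero.

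Greedy algorithms such as orthogonal matching pursuit [13] select columns by correlation. Lee [1] proposed selecting them by a MAP ratio computed from the distribution of the sensing matrix. That work considers Gaussian matrices, states an $\mathcal O(K\ln N)$ guarantee for noiseless binary signals, and asks what happens for other matrix distributions. Testing one column at a time is known in group testing as separate decoding [14], [15].

In this paper we answer Lee's question for all IID matrices and all sparse signals. Theorem 1 shows that (1) is achievable in polynomial time for *every* non-degenerate entry distribution. Theorem 2 replaces the constant 2 by the tail index $\alpha$. Cauchy matrices, for example, need only half of (1).

The reason is the following. Let $S_K$ be a sum of $K$ entries and let $h$ denote differential entropy. For a binary signal, one measurement carries $h(S_K)-h(S_{K-1})$ nats about an active column, and detection needs $\ln(N/K)$ nats. Artstein, Ball, Barthe and Naor [16] proved, for finite variance, that
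$$h(S_K)-h(S_{K-1})\ge\tfrac12\ln\tfrac K{K-1},$$
with equality for Gaussian entries. To make this a recovery theorem, we need a version that holds without densities or moments and is witnessed by bounded tests. We also need to estimate and cancel unknown amplitudes without least squares.

Our guarantees are for each fixed signal. Our converse concerns single-column detectors, not all polynomial-time algorithms.

## II. Problem Statement

We observe
$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf w,$$
where $\mathbf x$ is an arbitrary fixed vector whose support $\mathcal T$ has at most $K$ elements. The entries of $\mathbf\Phi$ are IID with law $\mu$. For independent $A,A'\sim\mu$, we assume only that
$$\mathbb P[|A-A'|\ge1]\ge q>0.\tag{2}$$
After rescaling, every law other than a point mass satisfies (2) for some $q$, and every atomless law satisfies it with $q=1/2$. The law may depend on $N$. The noise is independent of $\mathbf\Phi$ and has IID entries of unknown law, with mean zero and variance at most $\sigma^2$.

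The decoder knows $K$, $\mu$ and a target accuracy $\Delta>0$ with $\Delta\ge\sigma$. We count real arithmetic operations. Elementary functions, one-dimensional expectations under $\mu$, and the function $b$ defined below have unit cost.

Put $L=\ln(N/K)$. Throughout, $G$ and $Z$ are independent standard normal variables, $\varphi$ is their density, and $\kappa(z)=e^{-z^2/2}=\mathbb Ee^{iGz}$. We have
$$\tfrac13\min(1,z^2)\le1-\kappa(z)\le\min(1,z^2),$$
and $\sqrt{1-\kappa}$ is subadditive.

Let $\chi(t)=|\mathbb Ee^{itA}|^2$. In place of a variance, we use the *energy* of an amplitude $t$:
$$\mathcal E(t)=1-\mathbb E\kappa(t(A-A'))=1-\mathbb E\chi(Gt).$$
It is continuous and nondecreasing in $|t|$, and
$$\mathcal E(t)\ge\tfrac q3\min(1,t^2),\qquad \mathcal E(t+t')\le2\mathcal E(t)+2\mathcal E(t').\tag{3}$$
In place of a mean, we use a number $b(t)$ such that $X(t)=tA-b(t)$ satisfies
$$\mathbb E[X(t)\kappa(X(t))]=0,\qquad \tfrac14\mathcal E(t)\le\mathbb E[1-\kappa(X(t))]\le2\mathcal E(t).\tag{4}$$
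Any maximizer of $b\mapsto\mathbb E\kappa(tA-b)$ will do. For symmetric $\mu$ we take $b=0$.

We treat the noise as column 0 of the matrix, with $\chi$, $\mathcal E$ and $b$ computed from its own law. Let $\mathbf a_i\in\mathbb R^{N+1}$ be the $i$th extended row, and let $\mathbf a,\mathbf a'$ be generic independent rows. An estimate $\hat{\mathbf x}$ and a scale $s>0$ define the normalized error
$$\mathbf u=(1,\ \mathbf x-\hat{\mathbf x})/s .$$
The normalized residual $\mathbf a_i^T\mathbf u=(\mathbf y-\mathbf\Phi\hat{\mathbf x})_i/s$ is observable.

We write $\mathcal E(\mathbf u)=\sum_j\mathcal E(u_j)$. The vector $\mathbf u_{|\mathcal J}$ keeps only the coordinates in $\mathcal J$, the vector $\mathbf u^{(j)}$ has coordinate $j$ set to zero, and $\mathbf e_j$ is the $j$th unit vector.

## III. MAP-Density Pursuit

This section presents the algorithm, MAP-Density Pursuit (MAP-DP), and proves its guarantee. Fix $\epsilon\in(0,1)$. Here $\alpha=2$; Section IV reuses the argument with smaller $\alpha$.

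### A. Algorithm

We begin with two lemmas. The first bounds the evidence available for support detection.

For a finite measure $\nu$ on $\mathbb R$, put $\|\nu\|=\int(1-\kappa)\,d\nu$. Let $S$ be compound Poisson with jump measure $\nu$, and let $f$ be the density of $S+Z$. For a floor $\eta\ge0$, put $F=f+\eta$ and
$$I_\eta(\nu)=\iint\Big[F(y)\ln\frac{F(y)}{F(y+a)}-F(y)+F(y+a)\Big]dy\,\nu(da).$$
The integrand is nonnegative. A positive floor keeps all likelihood ratios bounded.

**Lemma 1.** For every $\beta>0$ there is $B_1$ such that, if $\|\nu_k\|\ge B_1$, $\sup_k\|\nu_k\|<\infty$ and $0<\eta_k\to0$, then
$$\liminf_k I_{\eta_k}(\nu_k)\ge(1-\beta)/2.$$

*Proof:* See Appendix A.

The second lemma concerns our substitute for the residual norm,
$$Q(\mathbf u)=\mathbb E\kappa((\mathbf a-\mathbf a')^T\mathbf u)=\mathbb E\prod_j\chi(Gu_j).$$

**Lemma 2.** There is an absolute constant $c_0\in(0,1]$ such that the following hold for all $\mathbf u,\mathcal J,j,t$.

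(a) $Q(2\mathbf u)\ge Q(\mathbf u)/2$, and $Q(\mathbf u_{|\mathcal J})-\mathcal E(\mathbf u_{|\mathcal J^c})\le Q(\mathbf u)\le1-\mathcal E(u_j)$.

(b) $Q(\mathbf u^{(j)})-Q(\mathbf u^{(j)}+t\mathbf e_j)\ge c_0Q(\mathbf u)^3\mathcal E(t)$, and $c_0Q(\mathbf u)^3\mathcal E(\mathbf u)\le1$.

(c) If $\max_j\mathcal E(u_j)\le1/12$, then $Q(\mathbf u)\ge\frac12e^{-12\mathcal E(\mathbf u)}$.

*Proof:* See Appendix B.

The algorithm uses $2n$ *fitting rows* and $m$ other *test rows*, where
$$n=\lfloor\epsilon KL/8\rfloor,\qquad m=\lceil(\alpha+\epsilon/2)KL\rceil.$$
Its constants $Q_0,\eta,\xi,\lambda$ are fixed in Section III-C. Put $\gamma=1/\lceil K/\xi\rceil$.

The fitting rows supply an estimate of $Q$ and a floored density estimate:
$$\hat Q(\mathbf u)=\frac1n\sum_{i\le n}\kappa((\mathbf a_{2i}-\mathbf a_{2i-1})^T\mathbf u),\qquad \hat F(z)=\eta+\frac1{2n}\sum_{i\le2n}\varphi(z-\mathbf a_i^T\mathbf u).$$
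They also supply, for each $j\ge1$, an amplitude $v_j$ that maximizes $v\mapsto\hat Q(\mathbf u-v\mathbf e_j)$ to within $\gamma$. To find it, try $v=0$ and the $\mathcal O(n/\gamma^2)$ values at which the argument of a nonconstant term lies in $\gamma\mathbb Z\cap[-1/\gamma,1/\gamma]$. On each interval cut out by these values, every term varies by at most $\gamma$.

On the test rows, set $z_i=\mathbf a_i^T\mathbf u+Z_i$, where the standard normal dithers $Z_i$ are drawn once. The log-likelihood ratio of column $j$ is
$$\Lambda_j=\sum_{i\ \mathrm{test}}\ln\frac{\hat F(z_i-v_j\Phi_{ij}+b(v_j))}{\mathbb E_A\hat F(z_i-v_jA+b(v_j))}.\tag{5}$$
The prior log-odds are about $-L$, so $\Lambda_j-L$ plays the role of the MAP ratio in [1].

The algorithm maintains a set $\mathcal S$ of detected indices. Write $\mathcal D=\mathcal S\cup\operatorname{supp}\hat{\mathbf x}$.

**Table I: MAP-DP**

Start with $\hat{\mathbf x}=\mathbf 0$ and $\mathcal S=\emptyset$. Let $s$ be the least number $2^k\Delta/\sqrt\xi$, with $k\ge0$ an integer, that is at least $2\max_{i\le2n}|y_i|$. In each iteration, perform the first applicable operation, breaking ties deterministically.

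1. **Update.** If $\hat Q(\mathbf u-v_j\mathbf e_j)-\hat Q(\mathbf u)$ exceeds $\gamma$ for some $j\in\mathcal D$, or exceeds $\lambda^2/K$ for some $j\notin\mathcal D$, add $sv_j$ to $\hat x_j$ for one such $j$.
2. **Detect.** If $\hat Q(\mathbf u)<Q_0$, add to $\mathcal S$ every $j\notin\mathcal D$ with $\Lambda_j>(1+\epsilon/10)L$.
3. **Prune.** If setting $\hat x_j=0$ lowers $\hat Q$ by less than $\lambda/K$ for some $j\in\mathcal D\setminus\mathcal S$, do so for one such $j$.
4. **Refine.** If $s>\Delta/\sqrt\xi$, halve $s$. Otherwise stop and return $\hat{\mathbf x}$.

### B. Remarks

**Roles of the operations.** Updates catch the coordinates that dominate the residual, and they fit the coordinates already detected. Detection is needed when the residual is spread over order $K$ weak coordinates. This is the case that determines the constant in (1). The objective $\hat Q$ is the correntropy of [18], applied to differences of rows. The alternation of insertion and pruning follows [19].

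**Unequal column laws.** The proof of Theorem 1 never compares the laws of two columns. It therefore also holds when each column has its own known law satisfying (2).

### C. Asymptotic Analysis for Exact Recovery

The next two lemmas control the fitting rows and the test rows, respectively.

**Lemma 3.** For all $\xi,B_*>0$ there are $\delta\in(0,1/2]$ and $c>0$, depending only on $\xi,B_*,\epsilon$, such that the following holds with probability at least $1-e^{-cKL}$ for large $K$ and $L$. For every $\mathcal F\subset\{1,\dots,N\}$ with $|\mathcal F|\le2\delta K$ and every $\mathbf u$ supported on $\{0\}\cup\mathcal T\cup\mathcal F$:

(a) $|\hat Q(\mathbf u)-Q(\mathbf u)|\le\xi$, and the empirical distribution function of $(\mathbf a_i^T\mathbf u)_{i\le2n}$ is uniformly within $\xi$ of the true one.

(b) For every $\mathbf v$ supported on $\mathcal T\cup\mathcal F$ with $\mathcal E(\mathbf v)\le B_*$, the sum $\sum_j[\hat Q(\mathbf u-v_j\mathbf e_j)-\hat Q(\mathbf u)]$ is within $\xi$ of the same sum for $Q$.

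*Proof:* See Appendix C.

**Lemma 4.** There is $B\ge1$ such that for every $B'\ge B$ there are $\eta,\zeta,c_1>0$ with the following property. Fix $\mathbf u$, $\mathbf v$ and $\mathcal J\subset\{1,\dots,N\}$ with
$$B\le\mathcal E(\mathbf u_{|\mathcal J})\le B',\qquad \max\Big\{\mathcal E(\mathbf u_{|\mathcal J^c}),\ \mathcal E((\mathbf u-\mathbf v)_{|\mathcal J}),\ \max_{j\in\mathcal J}\mathcal E(u_j)\Big\}\le\zeta.$$
Let $\hat F$ be built from a fixed empirical distribution function within $\zeta$ of that of $\mathbf a^T\mathbf u$. Then, with probability at least $1-e^{-c_1m}$ over the test rows and dithers,
$$\sum_{j\in\mathcal J}\Lambda_j>(1+\epsilon/10)KL.$$
For $\alpha=2$, the constants do not depend on $\mu$ or on the noise law.

*Proof:* See Appendix D.

We now fix the constants, in this order.

1. Take $B$ from Lemma 4, and put $Q_0=\frac14e^{-12(B+1)}$ and $B'=64/(c_0Q_0^3)$.
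2. Take $\eta,\zeta,c_1$ from Lemma 4, and put $\xi=\min(\zeta,Q_0,q)/(30B')$.
3. Take $\delta$ from Lemma 3 with $B_*=2B'+4$, decrease it so that $8\delta\le c_1\alpha$, and put $\lambda=4/\delta$.

**Theorem 1.** There are $C,c>0$, depending only on $\epsilon$ and $q$, with the following property. Suppose that $K\ge C$, $N\ge CK$ and
$$M\ge(2+\epsilon)K\ln(N/K).$$
For every $\mu$ satisfying (2) and every $K$-sparse $\mathbf x$, with probability at least $1-e^{-cKL}$, MAP-DP stops within $CK\ln(2+\|\mathbf y\|_\infty/\Delta)$ iterations, each of polynomial cost, and
$$\|\hat{\mathbf x}-\mathbf x\|_2\le C\Delta.$$
If moreover $\sigma=0$ and $C\Delta<\min_{j\in\mathcal T}|x_j|$, then least squares on $\operatorname{supp}\hat{\mathbf x}$ returns $\mathbf x$ exactly.

*Proof:* Put $\rho=\lambda^2B'/\xi$, $R=\lceil\rho/\xi\rceil$ and $\delta_r=\delta(\epsilon/100)^{R-r}$ for $0\le r\le R$. Take $K$ and $L$ large in terms of these constants.

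*Step 1: The good event.* Condition on fitting rows for which Lemma 3 holds. Only detections use the test rows. Hence the state at the $r$th detection, including $\mathbf v$ and $\hat F$, is determined by the *history*, meaning the sets added by the earlier detections.

For $r\le R$, consider all histories containing at most $\delta_{r-1}K$ indices outside $\mathcal T$. Their number is at most
$$R^{2K}\big(eN/(\delta_{r-1}K)\big)^{\delta_{r-1}K}\le e^{2\delta_{r-1}KL}.$$

Fix such a history that leads to an $r$th detection. For $j\notin\mathcal T\cup\mathcal D$ we have $u_j=0$, so the test entries of column $j$ are independent of $(z_i)$. Given $(z_i)$, the variables $e^{\Lambda_j}$ for these $j$ are independent and have mean one, by (5). By Markov's inequality, the probability that at least $k=\lceil\delta_rK/2\rceil$ of them pass the test is at most
$$(eN/k)^ke^{-k(1+\epsilon/10)L}\le e^{-k\epsilon L/12}\le e^{-4\delta_{r-1}KL}.$$

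Take a union bound over $r$ and the histories. For Lemma 4, take it also over the subsets of $\mathcal T$, using $8\delta\le c_1\alpha$. With probability at least $1-e^{-cKL}$, the following then hold at each of the first $R$ detections:

- (G1) After detection $r$, we have $|\mathcal S\setminus\mathcal T|\le\delta_rK$.
- (G2) The conclusion of Lemma 4 holds for every $\mathcal J\subset\mathcal T$ that meets its hypotheses.

*Step 2: Invariants.* We claim that, while at most $R$ detections have occurred,
$$|\mathcal D\setminus(\mathcal S\cup\mathcal T)|\le\delta K,\qquad\hat Q(\mathbf u)\ge Q_0/3.\tag{6}$$
Whenever (6) holds, Lemma 3 applies by (G1). In that case $|\mathcal D|\le2K$ and $Q(\mathbf u)\ge Q_0/4$, and Lemma 2(b) gives
$$\mathcal E(\mathbf u)\le B',\qquad\mathcal E(t)\le B'\,[Q(\mathbf u^{(j)})-Q(\mathbf u^{(j)}+t\mathbf e_j)].\tag{7}$$

We prove (6) by induction. Initially $\hat Q\ge e^{-1/2}$. Updates increase $\hat Q$, detections leave it unchanged, and a pruning leaves it above $Q_0-\lambda/K$. After a halving, Lemmas 2(a) and 3(a) give $\hat Q\ge(Q_0-\xi)/2-\xi\ge Q_0/3$.

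Now let $\mathcal F=\mathcal D\setminus(\mathcal S\cup\mathcal T)$. For $j\in\mathcal F$, pruning $j$ turns $\mathbf u$ into $\mathbf u^{(j)}$. At a halving no pruning is possible, so Lemma 3(b) and (7) give
$$-\xi\le\sum_{j\in\mathcal F}[\hat Q(\mathbf u^{(j)})-\hat Q(\mathbf u)]\le-\lambda|\mathcal F|/K.$$
Every scale therefore starts with $|\mathcal F|\le K/\lambda$.

Suppose that $k$ updates outside $\mathcal D$ have occurred at the current scale. There have then been at most $2K+k$ prunings at this scale. Since $0\le\hat Q\le1$, we have $k\lambda^2-(2K+k)\lambda\le K$, and so $k\le3K/\lambda$. Thus $|\mathcal F|\le4K/\lambda=\delta K$, which proves (6).

The same count shows that each scale has at most $3K$ prunings and at most $(1+3\lambda)/\gamma$ updates.

*Step 3: States with no available update.* In such a state, let
$$\mathcal B=\{j\in\mathcal T\setminus\mathcal D:\mathcal E(u_j)>\rho/K\},\qquad\mathcal J=\mathcal T\setminus(\mathcal D\cup\mathcal B).$$
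By (7), $|\mathcal B|\le\xi K/\lambda^2$. The gain $\hat Q(\mathbf u^{(j)})-\hat Q(\mathbf u)$ is at most $2\gamma$ on $\mathcal D$ and at most $2\lambda^2/K$ on $\mathcal B$. Summing these gains and using Lemma 3(b) and (7), we obtain
$$\mathcal E(\mathbf u_{|\mathcal D\cup\mathcal B})\le7B'\xi.\tag{8}$$
Hence $\mathcal E(u_j)<q/3$ for every $j\ge1$. By (3), $|u_j|<1$ for these $j$, and (3) and (7) give
$$\|\hat{\mathbf x}-\mathbf x\|_2\le s\sqrt{3B'/q}.\tag{9}$$
The noise has energy $\mathcal E(u_0)\le\sigma^2/s^2\le\xi$, so $\mathcal E(\mathbf u_{|\mathcal J^c})\le8B'\xi$.

The proposed amplitudes are also accurate. Let $\mathcal J'\subset\mathcal J$ satisfy $\mathcal E((\mathbf u-\mathbf v)_{|\mathcal J'})\le2$. Then $\mathcal E(\mathbf v_{|\mathcal J'})\le B_*$ by (3). We have $\hat Q(\mathbf u-v_j\mathbf e_j)\ge\hat Q(\mathbf u^{(j)})-\gamma$ for each $j$. Two applications of Lemma 3(b), together with (7), give
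$$\mathcal E((\mathbf u-\mathbf v)_{|\mathcal J'})\le B'(K\gamma+2\xi)\le3B'\xi<1.\tag{10}$$
Each coordinate has energy at most 1. If the total over $\mathcal J$ exceeded 2, some subset would have total in $(1,2]$, contradicting (10). So (10) holds for $\mathcal J$ itself.

*Step 4: Every detection makes progress.* At a detection, Step 3 applies and $\hat Q(\mathbf u)<Q_0$. Lemma 2(a) gives $Q(\mathbf u_{|\mathcal J})\le Q_0+9B'\xi\le2Q_0$. By Lemma 2(c), $\mathcal E(\mathbf u_{|\mathcal J})\ge B+1$.

Suppose that at most $\xi K/\rho$ indices of $\mathcal J$ pass the test. They carry energy at most $\xi$. By (8) and (10), the set $\mathcal J'$ of rejected indices of $\mathcal J$ then meets the hypotheses of Lemma 4. By (G2),
$$\sum_{j\in\mathcal J'}\Lambda_j>(1+\epsilon/10)KL.$$
This is impossible, because $|\mathcal J'|\le K$ and each term is at most $(1+\epsilon/10)L$.

Each detection thus adds more than $\xi K/\rho$ true indices to $\mathcal S$. Consequently, fewer than $R$ detections occur in the entire run.

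*Step 5: Conclusion.* Steps 2 and 4 bound the number of iterations. At the final scale $s=\Delta/\sqrt\xi$, inequality (9) gives the error bound.

Under the last hypothesis of the theorem, $\mathcal T\subset\operatorname{supp}\hat{\mathbf x}$. The columns in $\operatorname{supp}\hat{\mathbf x}$ are linearly independent. Indeed, a nonzero null vector $\mathbf u$ with $u_0=0$ would have $\hat Q(t\mathbf u)=1$ for all $t$. But $Q(t\mathbf u)\le1-q/3$ for large $t$, which contradicts Lemma 3(a). Least squares therefore returns $\mathbf x$. ∎

## IV. Extension to Heavy-Tailed Sensing Matrices

We say that $\mu$ has *tail index* $\alpha$ if $\mathbb P[|A|>tz]/\mathbb P[|A|>z]\to t^{-\alpha}$ as $z\to\infty$, for every $t>0$. Examples are the Cauchy law, with $\alpha=1$, and Student's law with $\alpha$ degrees of freedom. For such laws, Lemma 1 improves.

**Lemma 5.** Let $\mu$ be symmetric with tail index $\alpha\in(0,2)$. If $\nu_k=\sum_j\mathrm{law}(t_{kj}A)$ with $\max_j|t_{kj}|\to0$, then Lemma 1 holds with $(1-\beta)/\alpha$ in place of $(1-\beta)/2$, where $B_1$ now depends on $\alpha$ and $\beta$.

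*Proof:* See Appendix E.

**Theorem 2.**

(a) Let $\mu$ be symmetric with tail index $\alpha\in(0,2)$. Then Theorem 1 holds, with constants depending on $\epsilon$ and $\mu$, as soon as
$$M\ge(\alpha+\epsilon)K\ln(N/K).$$

(b) Let $\mu$ be symmetric $\alpha$-stable with $0<\alpha\le2$, let $\sigma=0$, and let $\mathbf x$ be binary with $K$ ones. Suppose that $K,L\to\infty$ and $M\le(\alpha-\epsilon)KL$. Consider any test that uses only $\mathbf y$ and one column. If it accepts an inactive column with probability at most $(K/N)^{1-\epsilon/8}$, then it accepts an active column with probability $o(1)$.

*Proof:* For (a), use Lemma 5 in place of Lemma 1 in Appendix D. The rest of Section III is unchanged.

For (b), let $p$ be the density of $\mu$, and put $c=(1-1/K)^{1/\alpha}$. For an active column, a measurement divided by $K^{1/\alpha}$ equals $cU+X$, where $U\sim p$ and $X=A/K^{1/\alpha}$ are independent. The exact log-likelihood ratio of one row is
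$$\ell=-\ln c+\ln p(U)-\ln p(cU+X).$$
Since $cU+X\sim p$, we have $\mathbb E\ell=-\ln c=(1+o(1))/(\alpha K)$.

For $\alpha<2$, we have $p(z)\asymp(1+|z|)^{-1-\alpha}$ and $|(\ln p)'(z)|\le C/(1+|z|)$ [22]. These give $|\ell|\le C/K+C\ln(1+|X|)$. Since $\mathbb P[|X|>z]\le Cz^{-\alpha}/K$, it follows that $\mathbb E\ell^2=\mathcal O(1/K)$. For $\alpha=2$, the same bound follows by expanding the quadratic.

The total log-likelihood ratio therefore has mean at most $(1-\epsilon/2+o(1))L$ and variance $\mathcal O(L)$. It exceeds $(1-\epsilon/4)L$ with probability $o(1)$. By a change of measure, the test accepts an active column with probability at most
$$o(1)+e^{(1-\epsilon/4)L}e^{-(1-\epsilon/8)L}=o(1).\qquad∎$$

## V. Conclusion

When support detection uses the distribution of the sensing matrix, the Gaussian measurement count $2K\ln(N/K)$ suffices for every IID ensemble. Symmetric entries with tail index $\alpha<2$ reduce it to $\alpha K\ln(N/K)$.

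The results are asymptotic. The constants are large, and $\eta$ comes from a limiting argument. It remains open to obtain practical constants, to treat dependent entries, and to extend Theorem 2(b) to wider classes of algorithms.

## Appendix

### A. Proof of Lemma 1

Choose $\beta_1\in(0,1)$ with $\beta_1+\sqrt{2\beta_1}\le\beta$, and put $B_1=32/\beta_1^4$. We may pass to a subsequence along which $I_{\eta_k}(\nu_k)$ tends to its lower limit and is at most 1. We often omit the index $k$.

Let $Y_t=S+\sqrt tZ$ have density $f_t$ and Fisher information $J(t)$. Write $Y=Y_1$ and $f^a=f(\cdot+a)$. Since $-\sqrt t\,(f_t'/f_t)(Y_t)=\mathbb E[Z|Y_t]$,
$$tJ(t)=\mathbb E\big[\mathbb E[Z|Y_t]^2\big]=1-\mathbb E\big[(Z-\mathbb E[Z|Y_t])^2\big].\tag{11}$$
We use the Poincaré inequality for infinitely divisible laws [20]: for bounded Lipschitz $h$,
$$\operatorname{Var}h(Y_t)\le\int\mathbb E[(h(Y_t+a)-h(Y_t))^2]\,\nu(da)+t\,\mathbb E[h'(Y_t)^2].\tag{12}$$

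*Step 1: The law of $S$ occupies boundedly many intervals.* Jumps larger than 1 in magnitude have rate at most $3\|\nu\|$. The sum of the other jumps has variance at most $3\|\nu\|$. So $Y$ lies in an interval of bounded length with probability bounded below. Hence $\mathbb P[f(Y)\ge c]\ge c$ for some $c>0$ independent of $k$.

For $w\ge1$, let $h$ be $1+w^{-1}\ln(F/c)$ clipped to $[0,1]$, where $F=f+\eta_k$. With $\ell=\ln(F(y)/F(y+a))$, the integrand of $I_{\eta_k}$ is
$$F(y)(\ell-1+e^{-\ell})\ge\tfrac13f(y)\min(\ell^2,|\ell|).$$
Also $(h(y+a)-h(y))^2\le\min(\ell^2,|\ell|)/w$, and $\mathbb E[h'(Y)^2]\le1/w^2$ by (11). Thus (12) gives
$$c\,\mathbb P[F(Y)\le ce^{-w}]\le\operatorname{Var}h(Y)\le4/w.$$
It follows that
$$\lim_{\theta\to0}\limsup_k\mathbb P[f(Y)\le\theta]=0.\tag{13}$$

Since $f$ is a 1-Lipschitz density, the set $\{f>\theta\}$ is covered by $\mathcal O(\theta^{-2})$ unit intervals. Enlarging the cover to absorb $Z$ gives the following property.

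**(T)** For every $\theta>0$ there is $D$ such that, for all large $k$, some set of at most $D$ points is within distance 1 of $S$ with probability at least $1-\theta$.

*Step 2: The floor does not affect bounded tests.* For functions $\tau_a(y)$ with $|\tau_a|\le C\min(1,|a|)$, where $C$ is independent of $k$, define
$$\Gamma(\tau)=\iint[f\tau_a-f^a(e^{\tau_a}-1)]\,dy\,\nu(da).$$
We claim that
$$\Gamma(\tau)\le I_{\eta_k}(\nu)+o(1).\tag{14}$$

The integrand of $I_{\eta_k}$ equals $\sup_\tau[(f+\eta_k)\tau-(f^a+\eta_k)(e^\tau-1)]$. So the integrand of $\Gamma$ exceeds it by at most $C'\eta_k\min(1,a^2)$. We use this bound on $\Omega_a=\{\max(f,f^a)>\theta\}$, a set of measure at most $2/\theta$.

Outside $\Omega_a$, the integrand of $\Gamma$ is at most $|\tau_a||f-f^a|$. Gaussian smoothing gives $\|\sqrt f-\sqrt{f^a}\|_2\le2\min(1,|a|)$. By the Cauchy–Schwarz inequality,
$$\int_{\Omega_a^c}|f-f^a|\le4\min(1,|a|)\,\mathbb P[f(Y)\le\theta]^{1/2}.$$
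The total excess is therefore at most $C''\|\nu\|(\eta_k/\theta+\mathbb P[f(Y)\le\theta]^{1/2})$. Now (13) proves (14).

*Step 3: There is a scale at which the density is smooth.* Suppose that $\sqrt t\|f_t'\|_1\ge\beta_1$ for all $t\ge1$. Given $a$, take $\sqrt t=\max(1,|a|/\beta_1)$. Convolution contracts the $L^1$ norm, and $\|f_t''\|_1\le1/t$. Hence
$$\|f-f^a\|_1\ge\frac{\beta_1|a|}{\sqrt t}-\frac{a^2}{2t}\ge\frac{\beta_1^2}2\min(1,|a|).$$
Take $\tau_a=\frac14\beta_1^2\min(1,|a|)\operatorname{sign}(f-f^a)$. Since $e^\tau-1-\tau\le\tau^2$ for $|\tau|\le1$, we get $\Gamma(\tau)\ge\beta_1^4B_1/16=2$. This contradicts (14) for large $k$.

So there is $s_k\ge1$ with $s_k\|f'_{s_k^2}\|_1<\beta_1$. By (11) and the Cauchy–Schwarz inequality,
$$s_k^2J(s_k^2)\le(\beta_1\mathbb E|Z|^3)^{1/2}\le\sqrt{2\beta_1}.$$

Let $\tilde\nu$ be the jump measure of $S/s_k$, and let $\tilde f$ be the density of $S/s_k+Z$. Fix $\eta>0$ and put
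$$\tau_a(y)=\ln\frac{\tilde f(y/s_k)+\eta}{\tilde f((y+a)/s_k)+\eta}.$$
Then $|\tau_a|\le C_\eta\min(1,|a|)$. Let $\bar\tau_a$ be the convolution of $\tau_a$ with the normal law of variance $s_k^2-1$. Dropping the nonpositive term $\eta(\tau-e^\tau+1)$ and then using Jensen's inequality, we get
$$I_\eta(\tilde\nu)\le\iint[f_{s_k^2}\tau_a-f^a_{s_k^2}(e^{\tau_a}-1)]\,dy\,\nu(da)\le\Gamma(\bar\tau).$$
By (14), it suffices to bound $I_\eta(\tilde\nu)$ from below, letting $k\to\infty$ and then $\eta\to0$.

From now on, replace $S$ by $S/s_k$ and $\nu$ by $\tilde\nu$. Property (T) persists, and now $J(1)\le\sqrt{2\beta_1}$.

*Step 4: There is a nearby scale at which the added noise can be estimated.* Take a set $\mathcal C$ from (T) and a number $H\ge2$. For some $r\in\{1,H^2,\dots,H^{2D^2}\}$, no distance between points of $\mathcal C$ lies in $(r,H^2r]$. Put $\sqrt{t_k}=Hr$, and let $\hat c\in\mathcal C$ be nearest to $Y_{t_k}$.

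Suppose that $S$ is within 1 of $c'\in\mathcal C$ and that $|Z|\le H/4$. Then $|\hat c-c'|\le2+H^2r/2\le H^2r$, and therefore $|\hat c-c'|\le r$. In this case $(Y_{t_k}-\hat c)/\sqrt{t_k}$ is within $2/H$ of $Z$.

Clipped to $[-H,H]$, this estimator of $Z$ has mean squared error at most
$$4/H^2+\mathbb E[(|Z|+H)^2;|Z|>H/4]+\theta\,\mathbb E[(|Z|+H)^2].$$
Choose $H$, and then $\theta$, to make this at most $\beta_1$. By (11), $t_kJ(t_k)\ge1-\beta_1$. Moreover, $t_k$ is bounded independently of $k$ and $\eta$.

*Step 5: Heat flow between the two scales.* This step adapts the Fisher information argument of [16], [17]. Put $F=f_t+\eta$, $\psi=F'/F$ and $J_\eta=\int F\psi^2$. Let $I(t)$ be $I_\eta$ computed with $f_t$ in place of $f$.

We have $\partial_tF=F''/2$ and $F\ge\eta$. All derivatives of $f_t$ are integrable and vanish at infinity. Integration by parts gives
$$-2I'(t)=\iint F(y)(\psi(y+a)-\psi(y))^2dy\,\nu(da),\qquad J_\eta'(t)=-\int F\psi'^2.$$
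Also $\mathbb E\psi(Y_t)=\int(F-\eta\ln F)'=0$, so $\operatorname{Var}\psi(Y_t)=J_\eta-\eta\int\psi^2$. Applying (12) to $\psi$ and using $f_t\le F$, we obtain
$$-2I'(t)\ge(tJ_\eta(t))'-\eta\int\psi^2.\tag{15}$$

Both $J-J_\eta$ and $\eta\int\psi^2$ are nonnegative. For $t\ge1$, both are at most
$$\mathbb E\Big[\Big(\frac{f_t'}{f_t}\Big)^2\frac\eta F\,(Y_t)\Big]\le\sqrt3\ \mathbb E\Big[\frac{\eta^2}{F(Y_t)^2}\Big]^{1/2}.$$
By (T), $Y_t$ lies with probability arbitrarily close to 1 in a set of bounded measure, uniformly for $1\le t\le\sup_kt_k$. The last bound therefore tends to zero, uniformly in such $t$, as $k\to\infty$ and then $\eta\to0$.

Integrate (15) over $[1,t_k]$ and use $I(t_k)\ge0$. In the same limit,
$$2I(1)\ge t_kJ(t_k)-J(1)-o(1)\ge1-\beta-o(1).\qquad∎$$

### B. Proof of Lemma 2

(a) The density of $2G$ is at least half that of $G$, which gives the first claim. The other claims follow from $0\le\chi\le1$ and $1-\prod_j\chi_j\le\sum_j(1-\chi_j)$.

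(b) For $a\ne0$, the event $1-\cos Ga\le\theta^2\min(1,a^2)$ confines $G$ to intervals of length $\mathcal O(\theta\min(1,1/|a|))$ spaced $2\pi/|a|$ apart. Its probability is therefore at most $C\theta$.

Let $\Pi=\prod_{i\ne j}\chi(Gu_i)$, so that $0\le\Pi\le1$ and $\mathbb E\Pi\ge Q(\mathbf u)$. Taking $\theta=Q(\mathbf u)/(2C)$ gives
$$\mathbb E[(1-\cos Ga)\Pi]\ge c_0Q(\mathbf u)^3\min(1,a^2).$$
Averaging over $a=t(A-A')$ proves the first inequality. For the second, take $t=u_j$, sum over $j$, and use $\sum_j(1-\chi_j)\prod_{i\ne j}\chi_i\le1$.

(c) When $|G|\le1$, we have $1-\chi(Gu_j)\le6\mathcal E(u_j)\le1/2$, so $\chi(Gu_j)\ge e^{-12\mathcal E(u_j)}$. This event has probability above $1/2$. ∎

### C. Proof of Lemma 3

We use the Vapnik–Chervonenkis (VC) inequality [21]. Over a class of sets of VC dimension $d\le n$, some empirical probability deviates from the true one by more than $\xi$ with probability at most $4(2en/d)^de^{-n\xi^2/8}$.

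For large $L$, there are at most $e^{3\delta KL}$ sets $\mathcal F$. It is therefore enough to obtain failure probability $e^{-c'n}$ for a fixed $\mathcal F$, with $c'=c'(\xi,B_*)$, and then take $\delta$ small. Since $n/K\to\infty$, factors $e^{\mathcal O(K)}$ and VC dimensions $\mathcal O(K)$ are affordable.

Part (a) follows from the VC inequality for half-spaces, because $\kappa$ has bounded variation.

For (b), put $k_j=\lceil K\mathcal E(v_j)\rceil$ and
$$\bar v_j=\sup\{t\ge0:\mathcal E(t)\le k_j/K\}\in[|v_j|,\infty].$$
Since $\sum_jk_j\le(B_*+2)K$, there are at most $2^{(B_*+4)K}$ patterns $(k_j)$. Fix one, and use the convention $\infty\cdot0=0$.

For a difference row $\mathbf d=\mathbf a-\mathbf a'$, call $j$ *large* if $\bar v_j|d_j|>1$. Put $\beta_j=0$ for large $j$, and $\beta_j=\bar v_jd_j$ otherwise. The $\beta_j$ are independent, symmetric and bounded by 1. For indices that are not large, $v_jd_j=\theta_j\beta_j$, where $\theta_j\in[-1,1]$ does not depend on $\mathbf d$. Let
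$$V=\sum_j\min(1,\bar v_j^2d_j^2),\qquad U_k=\sum_j\theta_j^k\beta_j^k,\qquad Y=\mathbf d^T\mathbf u.$$
Then $\mathbb EV\le3(B_*+2)$, at most $V$ indices are large, and $|U_k|\le V$ for $k\ge2$.

We must control the empirical mean of $\sum_j[\kappa(Y-v_jd_j)-\kappa(Y)]$. Fix an integer $P$ and approximate this sum as follows.

- Keep the terms of the first $P$ large indices, and drop the other large indices.
- Replace the remaining terms by the Taylor sum $\sum_{k=1}^P(-1)^k\kappa^{(k)}(Y)U_k/k!$, with each $U_k$ clipped to $[-P,P]$.

Since $\|\kappa^{(k)}\|_\infty\le\mathbb E|G|^k\le\sqrt{k!}$, the error is at most
$$W_\theta=3(V-P)_++V/\sqrt{P!}+(|U_1|-P)_+.$$
This is convex in $\theta$. Its true and empirical means are thus maximized at one of at most $2^{2K}$ vertices of the cube.

At each vertex, $V$ and $U_1$ are sums of independent bounded variables with bounded total mean and variance. So $W_\theta$ has bounded subexponential norm, and $\mathbb EW_\theta\to0$ uniformly as $P\to\infty$. Choose $P$ with $\mathbb EW_\theta\le\xi/8$. Bernstein's inequality and a union bound make all its empirical means at most $\xi/4$, except with probability $e^{-c'n}$.

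The approximation is a sum of $\mathcal O(P)$ terms. Each is a product of at most two bounded functions of bounded variation, applied to linear forms. These forms are $Y$, $Y-v_jd_j$ with $j$ the $k$th large index, and $U_k$. They are linear in the $\mathcal O(K)$ parameters $(\mathbf u,\mathbf v)$ or $(\theta_j^k)_j$, with coefficients determined by $\mathbf d$ and the pattern.

Each term is therefore a signed mixture, of bounded total mass, of indicators of intersections of at most two half-spaces. This class has VC dimension $\mathcal O(K)$. The VC inequality bounds the total deviation of these terms by $\xi/2$, except with probability $e^{-c'n}$. ∎

### D. Proof of Lemma 4

Take $B_1\ge1$ from Lemma 1 with $\beta=\epsilon/20$, and put $B=9B_1$. There is $\eta>0$ such that
$$I_\eta(\nu)\ge(1-\epsilon/16)/\alpha\tag{16}$$
whenever $\nu=\sum_j\mathrm{law}(X(t_j))$, $B_1\le\|\nu\|\le5B'$ and $\max_j\mathcal E(t_j)\le\eta$. Otherwise, counterexamples with $\eta=1/k$ would contradict Lemma 1.

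Fix this $\eta$. Below, constants may depend on $\eta$ and $B'$, and $o(1)$ tends to zero uniformly as $\zeta\to0$.

Let $A_j$ denote the entries of one test row. For $j\in\mathcal J$, put $X_j=v_jA_j-b(v_j)$ and $\nu=\sum_{j\in\mathcal J}\mathrm{law}(X_j)$. By (3) and (4), inequality (16) applies to $\nu$ when $\zeta$ is small.

Let $W_j$ be the centered version, as in (4), of $(u_j-v_j)A_j$ for $j\in\mathcal J$, and of $u_jA_j$ otherwise. Translating the residual and $\hat F$ together does not change (5). We may therefore write the dithered residual as
$$Y=\sum_{j\in\mathcal J}X_j+\sum_jW_j+Z.$$
For $j\in\mathcal J$, the variable $Y_j=Y-X_j-W_j$ is independent of $A_j$.

*Poisson approximation.* Taylor's formula gives
$$|h(y+a)-h(y)-h'(y)a\kappa(a)|\le C\|h\|_{C^2}(1-\kappa(a)).\tag{17}$$
By (4), it follows that
$$|\mathbb Eh(y\pm X(t))-h(y)|\le C\|h\|_{C^2}\,\mathcal E(t).\tag{18}$$
Telescoping (18) with $h=\kappa$ shows that $\sum_jW_j\to0$ in probability. Each individual $X_j$ and $W_j$ also tends to zero in probability.

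Let $P_jh=\mathbb Eh(\cdot+X_j)$. Two applications of (18) give
$$\|(P_j-e^{P_j-\mathrm{Id}})h\|_\infty\le\tfrac12\|(P_j-\mathrm{Id})^2h\|_\infty\le C\|h\|_{C^4}\mathcal E(v_j)^2.$$
These errors sum to $o(1)\|h\|_{C^4}$. Let $S$ be compound Poisson with jump measure $\nu$. By telescoping, $\mathbb Eh(Y-Z)$ and $\mathbb Eh(Y_j-Z)$ are within $o(1)\|h\|_{C^4}$ of $\mathbb Eh(S)$.

Apply this to Gaussian smoothings of bounded functions, and to translates of derivatives of $\varphi$. We find that $Y$ and $Y_j$ are within $o(1)$ of $S+Z$ in total variation, and that the density of $Y$ is within $o(1)$ of $f$ in $C^2$. Integration by parts and the hypothesis on distribution functions then give $\|\hat F-F\|_{C^2}=o(1)$, where $F=f+\eta$.

*The mean.* Put $g=\ln\hat F$ and $k_j(y)=\mathbb E\hat F(y-X_j)/\hat F(y)-1$. Since $\ln(1+k)\le k$, one row contributes at least
$$\ell=\sum_{j\in\mathcal J}[g(Y-X_j)-g(Y)-k_j(Y)]$$
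to $\sum_{j\in\mathcal J}\Lambda_j$.

Replacing $g(Y-X_j)-g(Y)$ by $g(Y_j)-g(Y_j+X_j)$ changes it by at most $C\min(1,|X_j|)\min(1,|W_j|)$. By the Cauchy–Schwarz inequality, the total expected change is $\mathcal O(\sqrt\zeta)$.

By (18), the functions $g-P_jg$ and $k_j$ are bounded by $C\mathcal E(v_j)$. They change by $o(1)\mathcal E(v_j)$ when $\hat F$ is replaced by $F$. At total cost $o(1)$, we may thus replace $Y$ and $Y_j$ by $S+Z$, and $\hat F$ by $F$. With $\tau_a=\ln(F/F(\cdot+a))$, this gives
$$\mathbb E\ell=\iint[f\tau_a-f(\cdot+a)(e^{\tau_a}-1)]\,dy\,\nu(da)+o(1)\ge I_\eta(\nu)-o(1).$$
The inequality uses $\eta(\tau-e^\tau+1)\le0$. For small $\zeta$, (16) yields $\mathbb E\ell\ge(1-\epsilon/12)/\alpha$.

*Concentration.* By (17) and (18),
$$|\ell|\le C\Big(1+\Big|\sum_jX_j\kappa(X_j)\Big|+\sum_j(1-\kappa(X_j))\Big).$$
Both sums have independent bounded terms, with bounded total mean and variance. Hence $\ell$ has bounded subexponential norm. By Bernstein's inequality, with probability at least $1-e^{-c_1m}$,
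$$\sum_{j\in\mathcal J}\Lambda_j\ge\frac m\alpha\Big(1-\frac\epsilon{10}\Big)\ge\Big(1+\frac\epsilon4\Big)\Big(1-\frac\epsilon{10}\Big)KL>\Big(1+\frac\epsilon{10}\Big)KL.\qquad∎$$

### E. Proof of Lemma 5

For each $z>0$, regular variation and Karamata's theorem [22] give
$$\nu_k(|a|>z)\sim z^{-\alpha}\nu_k(|a|>1),\qquad\int_{|a|\le z}a^2d\nu_k\sim\frac{\alpha z^2}{2-\alpha}\,\nu_k(|a|>z).$$
Every subsequence therefore has a further subsequence along which $\min(1,a^2)\nu_k$ converges weakly to $\min(1,a^2)\nu$. Here $\nu=c|a|^{-1-\alpha}da$ and $\|\nu\|\ge B_1$.

The corresponding compound Poisson laws converge to the symmetric stable law with jump measure $\nu$. Their smoothed densities converge locally uniformly to its smoothed density $f>0$. The integrand of $I_{\eta_k}$ is nonnegative and converges locally uniformly. Hence
$$\liminf_kI_{\eta_k}(\nu_k)\ge I_0(\nu)=-\int f\,\mathcal L\ln f,$$
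where $\mathcal Lh(y)=\frac12\int[h(y+a)+h(y-a)-2h(y)]\,\nu(da)$.

The Fourier transform of $f$ is $\exp(-c'|\omega|^\alpha-\omega^2/2)$, and $\mathcal L$ has multiplier $-c'|\omega|^\alpha$. Thus
$$\alpha\mathcal Lf+f''+(yf)'=0.$$
The standard tail estimates $f\asymp(1+|y|)^{-1-\alpha}$ and $f^{(i)}=\mathcal O((1+|y|)^{-1-\alpha-i})$ justify integration by parts. Writing $J$ for the Fisher information of $f$, we obtain
$$\alpha I_0(\nu)=-\alpha\int(\mathcal Lf)\ln f=\int(f''+(yf)')\ln f=1-J.$$
Finally, $J$ is at most the Fisher information of the stable law. By scaling, this is at most $C_\alpha B_1^{-2/\alpha}$, which is below $\beta$ for large $B_1$. ∎
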